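# Exact Rates of Gradient Descent Ascent Methods: A Universality Theorem for Min-max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of first-order methods are often certified by dissipation inequalities or by performance estimation. For smooth strongly convex minimization, finitely many steps can be analyzed exactly, and the parameters that achieve a given contraction factor form a semialgebraic set. We determine what this set can be for smooth strongly convex-strongly concave problems. It can be any closed set whose complement a program can list as a union of boxes, and it can be nothing else. Consequently, it is undecidable whether finitely many given steps achieve a given factor, the largest admissible value of a step-size parameter can be uncomputable, and no system of checkable certificates is complete. The number of steps is fixed throughout: the computation is encoded in the values of the objective between the query points.

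## I. Introduction

Min-max problems arise in adversarial training and constrained reinforcement learning, and many variants of Gradient Descent Ascent (GDA) have been proposed to solve them. Their parameters are increasingly chosen with the help of a certificate, either a dissipation inequality [2], [3], [7] or a performance estimation program [4], [8]. Zheng, Loizou, You and Mallada [1] make this a design principle. They add friction to GDA, describe the objective by a quadratic supply rate, and solve a linear matrix inequality (LMI) to find step sizes at which the distance to the saddle point contracts.

The difficulty lies in the supply rate. The one invoked in [1] is the sector condition from minimization. For a saddle operator $F$ vanishing at the origin, it reads $\langle F(z)-\mu z,F(z)-Lz\rangle\le0$. This fails for $f=\frac\mu2x^2+cxy-\frac\mu2y^2$, where the left side is $c^2\|z\|^2$.

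One would like a correct description that loses nothing. Interpolation theorems provide one for minimization [5], [6] and for bilinear coupling [9]. For general coupling, stronger necessary conditions have been developed [8], [10], [11], but an exact description was left open [10]. We show that exact analysis of this class is undecidable, and we characterize its possible outcomes.

*1. A complete characterization:* Consider $N$ steps of a first-order method with parameters $\theta$, and the set of $\theta$ for which $\|z_N-z^*\|\le\beta\|z_0-z^*\|$ on every problem of the class. The sets that occur are exactly the effectively closed sets (Theorem 4).

*2. A universal supply rate:* We construct one quadratic inequality among finitely many gradients that is valid if and only if a given machine does not accept (Theorem 3).

*3. Limits of certification:* Finite-horizon worst-case analysis is undecidable, even for one fixed method with one rational parameter. No computable hierarchy of LMIs proves all true bounds (Corollary 5).

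*Outline:* Section II fixes the setting. Section III constructs the supply rate and the method and discusses related work. Section IV states the theorems, Section V gives examples, and Section VI concludes. The remaining proofs are in the Appendix.

| Class | Parameters achieving a given factor in $N$ steps | Decidable |
|---|---|---|
| Smooth strongly convex [5] | a semialgebraic set | yes |
| Bilinearly coupled [9] | a semialgebraic set | yes |
| Smooth strongly convex-strongly concave (this work) | any effectively closed set | no |

**Table I.** The first two rows follow from the cited interpolation theorems and quantifier elimination [19].

## II. Problem Formulation

We consider $\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y)$, and write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Fix rationals $0<\mu<L$ and put $\kappa=L/\mu$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and $F$ is $L$-Lipschitz.

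Let $\mathcal F$ be the class of such functions in all dimensions, and let $z^*$ denote the saddle point.

**Definition 1 (Method).** A method with parameter $\theta\in[0,1]^q$ consists of $N$ steps
$$x_i=x_0-\sum_{j<i}\eta^x_{ij}(\theta)\nabla_xf(z_j),\qquad y_i=y_0+\sum_{j<i}\eta^y_{ij}(\theta)\nabla_yf(z_j),\tag{1}$$
where the step sizes are polynomials in $\theta$ with rational coefficients.

This covers finitely many iterations of simultaneous or alternating GDA, Extra-Gradient (EG), Optimistic GDA, and the method of [1] started from $\hat z_0=z_0$.

**Definition 2 (Region).** The $\beta$-region of a method is the set of $\theta$ such that
$$\|z_N-z^*\|\le\beta\|z_0-z^*\|\quad\text{for all }f\in\mathcal F\text{ and all }z_0.\tag{2}$$

**Definition 3 (Effectively closed).** A set $\mathcal K\subseteq[0,1]^q$ is effectively closed if a program lists open boxes with rational corners whose union meets $[0,1]^q$ exactly in the complement of $\mathcal K$.

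Call a function *regular* if it is convex with 1-Lipschitz gradient. We work with the normalized objective
$$\psi=\frac{f-\frac\mu2\|x\|^2+\frac L2\|y\|^2}{L-\mu}.\tag{3}$$
If $f\in\mathcal F$, then $\psi$ is regular in $x$ and regular in $y$. Conversely, if $\psi=\psi_1(x)+\psi_2(y)$ with both terms regular, then $f\in\mathcal F$.

**Lemma 1** ([5, Theorem 4]). *Values $\phi(x)$ and gradients $g(x)$ prescribed on a subset of $\mathbb R^n$ extend to a regular function if and only if, for all $x,x'$ in the subset,*
$$\phi(x)\ge\phi(x')+\langle g(x'),x-x'\rangle+\tfrac12\|g(x)-g(x')\|^2 .$$

The result in [5] is for finite sets, and the general case follows by Arzelà–Ascoli. Adding two of these inequalities gives cocoercivity: $\|g(x)-g(x')\|^2\le\langle g(x)-g(x'),x-x'\rangle$.

## III. A Universal Descent Ascent Algorithm

### A. Motivation

Restrict $\psi$ to lines parallel to a fixed $y$-direction, and call the restrictions *profiles*. Convexity in $x$ bounds a profile by the average of two others at the same argument. Convexity in $y$ allows different arguments, such as $ct$ and $(2-c)t$. Now observe that
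$$\frac c4t^2=\frac12\cdot\frac{(ct)^2}4+\frac12\cdot\frac{c}{4(2-c)}\big((2-c)t\big)^2.\tag{4}$$
Suppose the last profile is known to lie below its parabola in (4). Then the first can exceed its parabola at $t$ only if the second exceeds its parabola at $ct$. Finitely many such implications, arranged in cycles, can run a machine whose counters are the exponents in a factorization of $t$.

**Definition 4 (Game).** A game is a finite directed graph with vertex set $I$, a start vertex $i_0$, and the following data.

- Each edge $i\to j$ has a rational multiplier $c_{ij}$ with $|1/c_{ij}-1|\le1/100$.
- Each vertex has a possibly empty list of *clauses*. A clause is a pair of outgoing edges, which may coincide.
- A vertex may have a *guard* $\Gamma_i=[\alpha,\alpha']\subseteq[0,1]$. Otherwise $\Gamma_i=\emptyset$.

A position is a pair $(i,t)$ with $t>0$, and the edge $i\to j$ leads from it to $(j,c_{ij}t)$. The *won* positions are defined inductively: $(i,t)$ is won if $t>3$, or if $t\notin\Gamma_i$ and every clause of $i$ has an edge leading to a won position.

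A *trap* is a set of positions with $t\le1$, each of which has either $t\in\Gamma_i$ or a clause whose two edges lead into the set.

Let $\mathcal N_i$ consist of $i$ and its successors. The game is *sparse* if it has no loops or parallel edges and $|\mathcal N_i\cap\mathcal N_{i'}|\le1$ for $i\ne i'$.

**Lemma 2.** *From a program for an effectively closed set $\mathcal K$, one can compute a sparse game in which $(i_0,1)$ lies in a trap if $\theta\in\mathcal K$ and is won otherwise. Only the endpoints of the guards depend on $\theta$, and they are affine in $\theta$ with rational coefficients.*

The proof is in Appendix A.

### B. The Supply Rate

Fix a sparse game. Let $\mathsf A=\{a\in\mathbb R^I:\sum_ia_i=1\}$, and write $e_i$ for coordinate vectors. We introduce a set $\mathcal T$ of *terminals*. Each has a location, a weight $p_T$, and two finite unions of intervals.

| One terminal for | $(a_T;b_T)$ | $p_T$ | $J_T^0$ | $J_T^1$ |
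|---|---|---|---|---|
| each clause $(i\to j,\ i\to j')$ | $(2e_i-\frac{e_j+e_{j'}}2;\ e_i)$ | $1-\frac{c_{ij}+c_{ij'}}4$ | $[0,2]$ | $\emptyset$ |
| each edge $i\to j$ | $(e_j;\ 2e_i-e_j)$ | $\frac{c_{ij}}{2(2-c_{ij})}$ | $[0,2]$ | $\emptyset$ |
| each guard $\Gamma_i=[\alpha,\alpha']$ | $(e_i;e_i)$ | $\frac12$ | $J_T^1\cup[\alpha,\alpha']$ | $[\frac\alpha4,\frac{3\alpha}4]$ |
| the start | $(e_{i_0};e_{i_0})$ | $\frac34$ | $[0,2]$ | $\emptyset$ |

A *site* is a point $(a,r;b)\in(\mathsf A\times\mathbb R^{\mathcal T})\times\mathsf A$, written $(a;b)$ when $r=0$. We use the sites $s_i=(e_i;e_i)$, $s_{ij}=(e_j;e_i)$ and $T=(a_T;b_T)$, and the *tips*
$$T^0=(a_T,-p_Te_T;b_T),\qquad T^1=(a_T,(1-p_T)e_T;b_T).$$
They satisfy the following relations, which we call *splits*:

- (S1) $s_{ijj'}:=\frac12s_{ij}+\frac12s_{ij'}$, for each clause;
- (S2) $s_i=\frac12s_{ijj'}+\frac12T$, for each clause and its terminal;
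- (S3) $s_{ij}=\frac12s_j+\frac12T$, for each edge and its terminal;
- (S4) $T=(1-p_T)T^0+p_TT^1$, for each terminal.

Only $b$ varies in (S3), and only $(a,r)$ varies in the others.

A *placement* is a pair of affine maps $X:\mathsf A\times\mathbb R^{\mathcal T}\to\mathbb R^n$ and $Y:\mathsf A\times\mathbb R\to\mathbb R^m$. For a site $s=(a,r;b)$, let $[s,\tau]$ denote the point $(X(a,r),Y(b,\tau))$. Put $d=\partial_\tau Y$. Given $\psi$, form a finite list of pairs $(w_k,d_k)$, $k\ge1$, as follows.

- For each split with ends $s',s''$, take the block ($x$ or $y$) that varies. Let $d_k$ and $w_k$ be that block of $[s'',0]-[s',0]$ and of $\nabla\psi[s'',0]-\nabla\psi[s',0]$.
- For each tip $T^l$ and each interval $[\tau',\tau'']$ of $J_T^l$ or of $-J_T^l$, let $d_k=2d$ and $w_k=\nabla_y\psi[T^l,\tau'']-\nabla_y\psi[T^l,\tau']$.

Let $O$ be the tip $T^0$ of the start terminal. Let $d_0$ be the $x$-block of $[s_{i_0},0]-[O,0]$, and put
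$$w_0=\tfrac12\nabla_x\psi[O,1]+\tfrac12\nabla_x\psi[O,-1]-\nabla_x\psi[O,0].$$
The supply rate is
$$S_K=\tfrac14\|d\|^2+K\sigma-\langle w_0,d_0\rangle,\qquad\sigma=\sum_{k\ge1}\langle w_k,d_k\rangle.\tag{5}$$
All intervals have length at most 2. So for $f\in\mathcal F$, cocoercivity gives $\|w_k\|^2\le\langle w_k,d_k\rangle$ for every $k\ge1$.

### C. The Algorithm

A placement is determined by its base point $[s_{i_0},0]$ and a list $\zeta$ of vectors. The list consists of $d$ and the images of the vectors $e_i-e_{i_0}$ ($i\ne i_0$) and $e_T$ under the linear parts of $X$ and $Y$. With $K=2+L/(L-\mu)$, define two longer lists
$$B\zeta=\big(\zeta,\ (Kd_k)_{k\ge1},\ \tfrac12d_0,\ \tfrac12d\big),\qquad\Xi=\big(\zeta,\ (Kd_k-w_k)_{k\ge1},\ \tfrac12d_0+w_0,\ 0\big).$$
The matrix $B$ is rational, injective and independent of $\theta$, and it does not mix the two players. The squared norm of a list is the sum of the squared norms of its entries. Expanding gives
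$$\|B\zeta\|^2-\|\Xi\|^2=S_{2K}-\sum_{k\ge0}\|w_k\|^2.\tag{6}$$

Pad each player's part of these lists with zeros to a common length $M$ that is a power of 4. Let $\mathsf H$ be the symmetric orthogonal Hadamard matrix of order $M$. Its entries $\pm M^{-1/2}$ are rational.

A *scattering step* at a point $(\bar x,\bar y)$ replaces an $x$-vector $v$ by
$$2\big(\nabla_x\psi(\bar x+v,\bar y)-\nabla_x\psi(\bar x,\bar y)\big)-v,$$
and acts on $y$-vectors in the same way. By cocoercivity it does not increase the norm. A *mixer* acts on each player's list in five stages: scatter every entry, apply $\mathsf H$, scatter, apply $\mathsf H$, scatter. It does not increase the norm either.

**The method.** Put $\rho=1/(3\kappa+4)$ and $\eta=(1-\beta)/(1-\rho)$.

1. Compute $z_1=z_0-F(z_0)/(2L)$ and $u=(1/\mu+1/L)F(z_1)$. Set $\bar z_l=z_0+110\,l\,u$ for $l\ge1$. Each scattering step below uses its own point $\bar z_l$ with $l\ge2$.
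2. Apply a mixer to $(u,0,\dots,0)$ to obtain $\xi$, and set $\zeta=(B^\top B)^{-1}B^\top\xi$.
3. Compute $\Xi$ for the placement with base point $\bar z_1$ and list $\zeta$.
4. Apply a mixer to $\Xi$, and let $o$ consist of the two players' first entries.
5. Output $z_N=z_0-\eta(u-\rho\,o)$.

Only differences of $\nabla\psi$ occur. By (3), the method therefore has the form (1), with step sizes affine in $\theta$. It is an EG step [18] with a correction term $o$.

### D. Key Properties and Related Work

If the coupling between $x$ and $y$ is bilinear, then $w_0=0$ and $S_3\ge0$. Appendix D then gives the bound in (2) for every $\theta$. The dependence on $\theta$ is thus invisible on quadratic problems.

**Differences with interpolation results.** Ryu et al. [12] showed that the pairwise inequalities do not suffice to interpolate strongly monotone Lipschitz operators. The works [8], [10], [11] use inequalities specific to convex-concave functions. These results leave open that some larger system of inequalities is exact, which Corollary 5 rules out for $\mathcal F$.

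**Differences with undecidability in control.** Classical results such as [13] concern behavior over unbounded time, and their finite-horizon versions are decidable. Here the horizon is fixed.

**Ideas taken from earlier work.** Cycles of splits that constrain a separately convex function appear in Aumann and Hart [14], and such hulls are studied in [15]. Storing counters as exponents is due to Minsky [16]. Alternation is due to Chandra, Kozen and Stockmeyer [17]. The scattering step is the usual passage from a cocoercive map to a nonexpansive one.

## IV. Convergence Analysis

### A. Validity of the Supply Rate

**Theorem 3.** *Consider a sparse game.*

*(a) If $(i_0,1)$ lies in a trap, then $S_3\ge0$ for every $f\in\mathcal F$ and every placement.*

*(b) If $(i_0,1)$ is won, then for every $K\ge0$ there are $f\in\mathcal F$ and a placement with $S_K<0$.*

The proof is in Appendices B and C.

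### B. Characterization of the Regions

**Theorem 4 (Universality).** *Let $\beta$ be rational with $0<1-\beta\le1/(3\kappa+6)$. For $\mathcal K\subseteq[0,1]^q$, the following are equivalent.*

*(i) $\mathcal K$ is effectively closed.*

*(ii) $\mathcal K$ is the $\beta$-region of a method of the form (1).*

*The method can be computed from a program for $\mathcal K$, and its step sizes can be taken affine in $\theta$.*

The proof is in Appendices D and E.

## V. Examples

The Cantor set is effectively closed, and so is the Mandelbrot set scaled into the unit square. Each is therefore the exact tuning region of a min-max method. Other choices of $\mathcal K$ limit what any analysis can achieve.

**Corollary 5.** *Let $\beta$ be as in Theorem 4.*

*(a) For one fixed method with $q=1$, it is undecidable which rational $\theta$ satisfy (2).*

*(b) No sound system of algorithmically checkable certificates proves all true instances of (2), even for this method.*

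*(c) Some method has region $[0,\theta^*]$, where no algorithm approximates $\theta^*$ to arbitrary prescribed accuracy.*

*(d) For some $N,n,m$, the set of tuples $(z_i,F(z_i))_{0\le i\le N}$ with $f\in\mathcal F$ on $\mathbb R^n\times\mathbb R^m$ is not semialgebraic. In particular, it is not the projection of an LMI feasible set.*

*Proof.* Let $\mathcal H\subset\{1,2,\dots\}$ be the halting set. For (a), take $\mathcal K=\{0\}\cup\{1/k:k\notin\mathcal H\}$. A system as in (b) would enumerate the complement of $\mathcal H$. For (c), take $\theta^*=1-\sum_{k\in\mathcal H}4^{-k}$.

For (d), take the Cantor set. The counterexamples in Appendix D have dimensions independent of $\theta$. If the set in (d) were semialgebraic, quantifier elimination would make the Cantor set semialgebraic. ∎

## VI. Conclusion and Future Work

The finite-horizon tuning regions of first-order min-max methods are exactly the effectively closed sets. Certificates remain useful for particular methods, but no system of them is exact for the whole class.

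The methods constructed here are not practical, and they use different step sizes for the two players. The theorem concerns exact bounds. Violations of (2) can be extremely small, so it does not preclude approximating a worst-case factor. We leave open whether the characterization persists with equal step sizes for both players, or for general strongly monotone Lipschitz operators.

## Appendix

### A. Proof of Lemma 2

**The machine.** We use programs with finitely many counters $k_1,k_2,\dots$, at least two, all initially zero. An instruction may increment a counter, assert that it is zero, or assert that it is positive and decrement it. It may also branch existentially, branch universally, or end with a query.

A configuration is *accepted* if it has a finite computation tree that takes one existential branch and both universal branches, passes all assertions, and ends in queries answered yes. An existential branch followed by the two assertions is a zero test, so these programs can evaluate all computable functions [16].

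Let $\gamma_1=\frac{100}{101}$, $\gamma_2=\frac{102}{103},\dots$ be the numbers $1-1/p$ for successive primes $p\ge101$. They are multiplicatively independent, as one sees from the largest prime in any relation. For $k\ge1$, let $\nu(k)$ be the unique number $\gamma_1^k\gamma_2^{-j}$, $j\ge0$, in $(\gamma_2^2,\gamma_2)$. These rationals are computable and dense in that interval.

Fix an increasing affine map $\iota$, with rational coefficients, that sends $[0,1]$ into $(\gamma_2^2,\gamma_2)$. Queries are made only when $k_1\ge1$ and the other counters vanish. A query asks whether $\nu(k_1)\in(\alpha,\alpha')$, where $(\alpha,\alpha')$ is $(\gamma_2^2,\iota(\theta_l))$ or $(\iota(\theta_l),\gamma_2)$.

Our program guesses a box from the list for $\mathcal K$ and positive integers $k_l^\pm$, $1\le l\le q$. It checks that the box contains $\prod_l\big(\iota^{-1}\nu(k_l^-),\iota^{-1}\nu(k_l^+)\big)$, and runs forever if not. It then universally selects one of the $2q$ inequalities $\nu(k_l^-)<\iota(\theta_l)<\nu(k_l^+)$ and queries it. By density, it accepts exactly when $\theta\notin\mathcal K$.

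**The game.** Use one vertex for each instruction, and encode the counters by $t=\prod_l\gamma_l^{k_l}\le1$. Multipliers are 1 unless stated otherwise. An increment has a one-edge clause with multiplier $\gamma_l$. An existential branch has one clause with two edges, and a universal branch has two one-edge clauses.

For a set $\Lambda$ of counters, add a vertex $Z_\Lambda$ with guard $\{1\}$. For each $l\in\Lambda$, give it a clause consisting of a loop with multiplier $1/\gamma_l$. If $t$ is a product of nonnegative powers of the $\gamma_l$, $l\in\Lambda$, then removing the factors one at a time gives a trap containing $(Z_\Lambda,t)$. Otherwise no sequence of loops reaches 1, and all sufficiently long sequences exceed 3, so $(Z_\Lambda,t)$ is won.

An assertion about $k_l$ has two one-edge clauses. The first continues the program, with multiplier $1/\gamma_l$ for a decrement. For "$k_l=0$", the second leads to $Z_{\rm all}$ with multiplier $1/\gamma_l$. For "$k_l>0$", it leads to $Z_{{\rm all}\setminus\{l\}}$. By independence, it reaches a won position if the assertion is true, and a trap if it is false.

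A query vertex has guard $[\alpha',1]$ and one clause. One edge is a loop with multiplier $1/\gamma_2$. The other leads to a vertex with guard $[0,\alpha]$ and no clauses. If some $t\gamma_2^{-j}$ lies in $(\alpha,\alpha')$, the position is won. Otherwise the values $t\gamma_2^{-j}$ stay in $[0,\alpha]$ until they enter $[\alpha',1]$, which gives a trap.

By induction on the computation tree, accepted configurations give won positions. The reachable configurations that are not accepted, together with the traps above, form a trap.

Finally, replace each edge with multiplier $c$ by a path with multipliers $1,1,c$. Give each new vertex one clause and no guard. This preserves both conclusions and makes the game sparse. ∎

### B. Proof of Theorem 3(a)

For $J\subseteq[0,2]$, define the even functions
$$\pi_J(t)=\int_{[0,|t|]\setminus J}(|t|-v)\,dv,\qquad U_T=(1-p_T)\pi_{J_T^0}+p_T\pi_{J_T^1}.$$
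For clause, edge and start terminals,
$$U_T(t)=\tfrac12p_Tt^2+\tfrac12(1-p_T)(t-2)_+^2\qquad(t\ge0).\tag{7}$$
For a guard terminal, the second derivative of $U_T(t)-t^2/4$ takes the values $\frac12,-\frac12,\frac12,0,\frac12$, with breaks at $\frac\alpha4,\frac{3\alpha}4,\alpha,\alpha'$. Hence, for $t\ge0$,
$$U_T(t)\ge t^2/4,\quad\text{with equality exactly on }\{0\}\cup\Gamma_i.\tag{8}$$

For a site $s$, put $\varphi_s(t)=\frac12\psi[s,t]+\frac12\psi[s,-t]-\psi[s,0]$. This function is even, vanishes at 0, and satisfies $0\le\varphi_s''\le\|d\|^2$ almost everywhere. At a tip $T^l$, the definition of $\sigma$ gives $\int_{J_T^l}\varphi_{T^l}''\le\sigma/4$. Therefore
$$\varphi_{T^l}\le\|d\|^2\pi_{J_T^l}+\sigma/2\quad\text{on }[0,2].$$

Consider a split $s=(1-p)s'+ps''$ with pair $(w_k,d_k)$. The tangent inequalities at its ends give
$$(1-p)\psi[s',0]+p\,\psi[s'',0]-\psi[s,0]\le p(1-p)\langle w_k,d_k\rangle\le\sigma/4 .$$
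Let $t=(1-p)t'+pt''$, where $t'=t''$ unless the split is (S3). Convexity in the varying block, applied at $\pm t$, yields
$$\varphi_s(t)\le(1-p)\varphi_{s'}(t')+p\,\varphi_{s''}(t'')+\sigma/4.\tag{9}$$
In particular, (S4) gives
$$\varphi_T\le\|d\|^2U_T+\sigma\quad\text{on }[0,2].\tag{10}$$

Let $E$ be the supremum of $\varphi_{s_i}(t)-\|d\|^2t^2/4$ over the trap. It is finite. At a position with $t\in\Gamma_i$, this quantity is at most $\sigma$ by (8) and (10).

At any other position of the trap, choose a clause leading into the trap. For each of its edges, apply (9) to (S3) with arguments $c_{ij}t$ and $(2-c_{ij})t\le2$. By (4), (7) and (10),
$$\varphi_{s_{ij}}(t)\le\|d\|^2c_{ij}t^2/4+E/2+3\sigma/4 .$$
Applying (9) to (S1) and then (S2) gives
$$\varphi_{s_i}(t)\le\|d\|^2t^2/4+E/4+5\sigma/4 .$$
Thus $E\le\max\{\sigma,\ E/4+5\sigma/4\}$, and so $E\le2\sigma$.

Finally, let $\Delta(\tau)=\psi[s_{i_0},\tau]-\psi[O,\tau]-\langle\nabla_x\psi[O,\tau],d_0\rangle\ge0$. Since $s_{i_0}$ lies between the two tips of the start terminal, $\Delta(0)\le\sigma$. Hence
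$$\langle w_0,d_0\rangle=\varphi_{s_{i_0}}(1)-\varphi_O(1)-\tfrac12\big(\Delta(1)+\Delta(-1)\big)+\Delta(0)\le\tfrac14\|d\|^2+3\sigma.\qquad∎$$

### C. Proof of Theorem 3(b)

We build a separately convex function of $x=(a,r)$ and $y=(b,\tau)$, and then smooth and rescale it. Until Step 6 the placement is the identity, so $\|d\|=1$.

**Step 1: Bumps.** Consider tuples $(g_i)_{i\in I}$ of smooth, even, nonnegative functions. We require that $g_i$ have compact support disjoint from $\{0\}\cup\Gamma_i$, and that for every clause
$$16g_i(t)\le g_j(c_{ij}t)+g_{j'}(c_{ij'}t)\qquad(0\le t\le3).\tag{11}$$
These tuples form a convex cone. We claim that every won position $(i,t)$ admits a tuple with $g_i(t)>0$.

If $t>3$, take a single even bump vanishing on $[-3,3]$. Otherwise, by induction, sum the tuples of one won successor from each clause of $i$. Enlarging $g_i$ cannot violate (11) for other vertices. If $g_i(t)$ is still zero, then (11) is strict near $t$ for the clauses of $i$, so a small bump at $\pm t$ can be added. This proves the claim.

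Fix a tuple with $g_{i_0}(1)>0$, scaled so that $|g_i|,|g_i''|\le1/500$ for all $i$.

**Step 2: Profiles.** Let $P=\{a\in\mathsf A:\|a\|_1\le4\}$. Put $c_{ij}=1$ when $i\to j$ is not an edge, and let $\ell_j(b)=\sum_ib_i(1/c_{ij}-1)$. Choose a smooth, even, compactly supported $\omega$ with $\omega(v)=v^2/4$ on $[-5,5]$ and $|\omega''|\le1$. For $b\in P$, define
$$h_j(b,\tau)=\max_v\Big\{\frac{v\tau}2-\Big(\frac{v^2}4+\ell_j(b)\omega(v)-\frac{1+b_j}2g_j(v)\Big)\Big\}.$$
As a maximum of affine functions, $h_j$ is convex in $(b,\tau)$.

The inner bracket has second derivative in $[0.455,0.545]$. Hence $h_j$ is smooth and even in $\tau$, with $h_j(b,0)=0$ and $|\partial_\tau^2h_j-\frac12|\le0.05$. There is also $\tau_0\ge8$ such that $h_j=\tau^2/4$ for $|\tau|\ge\tau_0$. For $a\in P$, the function $h=\sum_ja_jh_j$ therefore satisfies $0.3\le\partial_\tau^2h\le0.7$.

Let $h_T(\tau)=h(a_T,b_T,\tau)$. We claim that
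$$h_T\le U_T\quad\text{for every terminal }T.\tag{12}$$
First, for every vertex $i$ and edge $i\to j$,
$$g_i(t)\le h_i(e_i,t)-\frac{t^2}4\le2g_i(t),\qquad h_j(e_i,t)\ge\frac{c_{ij}t^2}4+\frac12g_j(c_{ij}t),\tag{13}$$
the last inequality for $|t|\le4$. The lower bounds come from the choices $v=t$ and $v=c_{ij}t$. For the upper bound, write $h_i(e_i,t)-t^2/4=\max_v\{g_i(v)-(v-t)^2/4\}$ and use
$$g_i(v)\le g_i(v)+g_i(2t-v)\le2g_i(t)+(v-t)^2/500 .$$

Let $T$ be a clause or edge terminal, and let $h_T^\circ$ be $h_T$ with every $g_j$ replaced by zero. Without bumps, $h_j=\tau^2/(4+4\ell_j(b))$ for $|\tau|\le4$. It follows that $h_T^\circ=p_Tt^2/2$ on $[0,4]$. Moreover, $U_T-h_T^\circ$ is convex on $[2,\infty)$. By (7), it is nonnegative everywhere and at least $1/8$ on $[3,\infty)$.

We now check (12) for each kind of terminal.

- *Edge.* Here $1+b_j=0$, so $h_T=h_T^\circ$.
- *Clause.* On $[0,3]$, (13) and (11) give $h_T\le\frac12p_Tt^2+4g_i(t)-\frac14g_j(c_{ij}t)-\frac14g_{j'}(c_{ij'}t)\le U_T$. On $[3,\infty)$, use $h_T\le h_T^\circ+3/500$.
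- *Guard.* By (8), $U_T-t^2/4$ is positive on the compact support of $g_i$. After scaling the tuple down further, (13) gives (12).
- *Start.* Here $h_T\le0.35t^2\le U_T$.

**Step 3: A separately convex core.** For $0<\delta\le1$, define on $P\times P\times\mathbb R$
$$G=h+\delta\|b\|^2+C_1\Phi,\qquad\Phi(a,b)=\sum_i\sum_{j\notin\mathcal N_i}a_j^2b_i^2 .$$
This function is convex in $a$. We claim that it is convex in $(b,\tau)$ for large $C_1$. This is clear for $|\tau|\ge\tau_0$.

On the remaining compact set, take a unit direction $(\dot b,\dot\tau)$ with $\sum_i\dot b_i=0$. The second derivative of $\Phi$ in this direction is nonnegative. Suppose it vanishes.

- If $\dot b=0$, the second derivative of $h$ is at least $0.3$.
- Otherwise $\dot b$ has two nonzero entries $i,i'$, and $a$ is supported in $\mathcal N_i\cap\mathcal N_{i'}$. Sparsity forces $a=e_j$ for some $j$. Then $h=h_j$ is convex, and $\delta\|b\|^2$ contributes $2\delta\|\dot b\|^2>0$.

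So the second derivative of $h+\delta\|b\|^2$ is positive wherever that of $\Phi$ vanishes. Compactness proves the claim.

Note that $\Phi$ vanishes at all terminals and on the lines carrying (S1)–(S3).

**Step 4: The tips.** For $t\ge8$, every $\pi_J$ satisfies $\pi_J\ge t^2/4$ and $\pi_J'\ge t/2$. Modify $\pi_{J_T^l}$ beyond $\tau_0$: continue it linearly until its slope equals $t/2$, and with second derivative $\frac12$ afterwards. Call the resulting even function $\tilde\pi_T^l$. It is regular, and $\tilde\pi_T^l-\tau^2/4$ is bounded, and nonnegative for $|\tau|\ge\tau_0$. By (12),
$$h_T\le(1-p_T)\tilde\pi_T^0+p_T\tilde\pi_T^1 .$$
Put
$$H_T^l(b,\tau)=\tilde\pi_T^l(\tau)+\delta\|b_T\|^2+\delta+C_2\|b-b_T\|^2 .$$
The function $G$ is Lipschitz in $b$, uniformly in $\tau$. So for large $C_2$,
$$G(a_T,y)\le(1-p_T)H_T^0(y)+p_TH_T^1(y)\qquad(y\in P\times\mathbb R).\tag{14}$$

Let $x_T^l$ be the $x$-part of the tip $T^l$, with $r$ multiplied by $1+\delta$. Let $D$ be the convex hull of $P\times\{0\}$ and all the points $x_T^l$. Every site is interior to $D\times P$. For $x\in D$, define
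$$\Psi(x,y)=\min\Big\{\lambda_0G(a,y)+\sum_{T,l}\lambda_T^lH_T^l(y)\Big\},$$
where the minimum is over convex combinations $x=\lambda_0(a,0)+\sum\lambda_T^lx_T^l$ with $a\in P$. This function is convex in $x$.

If both $\lambda_T^0$ and $\lambda_T^1$ are positive, we can move mass from them to $(a_T,0)$, in the ratio $(1-p_T):p_T$, until one vanishes. By (14) and convexity of $G$ in $a$, this does not increase the cost. Once this is done for every $T$, the representation is determined by $x$ alone.

Hence $\Psi(x,\cdot)$ is a fixed convex combination of one function $G(a,\cdot)$ and the $H_T^l$. It follows that $\Psi$ is convex in $y$ and regular in $\tau$, and that $\Psi-\tau^2/4$ is bounded. Being separately convex and locally bounded, $\Psi$ is continuous in the interior of its domain.

Each $\langle w_k,d_k\rangle$ is a combination of derivatives along $x$-lines or $y$-lines. These derivatives exist for $\Psi$, and we can compute them.

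- On the lines of (S1)–(S3) at $\tau=0$, we have $\Psi=\delta\|b\|^2$.
- On the line of (S4) at $\tau=0$, $\Psi$ is affine on either side of $T$, with slopes of size at most $4\delta$.
- At a tip $T^l$, $\Psi$ equals $(\tilde\pi_T^l+\delta h_T)/(1+\delta)$ plus a constant. Its second derivative on $\pm J_T^l$ is at most $\delta$.
- For the start terminal and each $\tau$, $\Psi$ is affine on the segment from $s_{i_0}$ through $O$ to $x_T^0$.

The first three facts give $\sigma\le C\delta$, where $C$ depends only on the game. The last fact and (13) give
$$\langle w_0,d_0\rangle=\frac{h_{i_0}(e_{i_0},1)}{1+\delta}\ge\frac{\frac14+g_{i_0}(1)}{1+\delta}.$$
The bumps do not depend on $\delta$. So $S_K<0$ for small $\delta$, which we now fix.

**Step 5: Smoothing.** We may add any number of dummy coordinates to $x$ and to $b$, ranging over unit balls, on which $\Psi$ does not depend. Take $s_{i_0}$ as the origin. The domains, still called $D$ and $P$, then lie in balls of radius 8.

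Choose compact convex sets $D_0\subset\operatorname{int}D$ and $P_0\subset\operatorname{int}P$ whose product contains a neighborhood of every site. Choose smooth cutoffs $\chi_1,\chi_2$ that equal 1 near these sets and are supported in the interiors. Let $\chi_3(\tau)$ be a compactly supported cutoff equal to 1 on $[-3,3]$.

Let $\vartheta_1$ be a smooth convex function with bounded Hessian that vanishes on $D_0$ and has positive definite Hessian elsewhere. For example, average $\varrho(\langle v,x\rangle-\max_{D_0}\langle v,\cdot\rangle)$ over unit vectors $v$, where $\varrho$ is smooth, vanishes on $(-\infty,0]$, and has $0<\varrho''\le1$ on $(0,\infty)$. Define $\vartheta_2$ likewise for $P_0$.

Let $\Psi_\epsilon$ be the mollification of $\Psi-\tau^2/4$ at a small scale $\epsilon$. It has bounded derivatives. Put
$$\psi^\circ=C_3\vartheta_1(x)+\Big(\frac{\tau^2}4+\epsilon\|b\|^2+C_3\vartheta_2(b)\Big)+(1-\epsilon)\chi_1(x)\chi_2(b)\chi_3(\tau)\Psi_\epsilon.\tag{15}$$
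Where $\chi_1$ is locally constant, $\psi^\circ$ is convex in $x$. On the remaining compact set of $x$, this holds for large $C_3$.

For the $y$-block, first treat $\chi_3$ as a constant in $[0,1]$. Then $\partial_\tau^2\psi^\circ\in[\epsilon/2,1-\epsilon/2]$. Where $\chi_2$ is locally constant, $\nabla^2_{yy}\psi^\circ\succeq\frac\epsilon2I$. Elsewhere, a large $C_3$ makes $\nabla^2_{yy}\psi^\circ$ uniformly positive definite, by a Schur complement. Now choose $\chi_3$ with sufficiently small first and second derivatives. Uniform definiteness and the bound $\sup\partial_\tau^2\psi^\circ<1$ persist.

As $\epsilon\to0$, we have $\psi^\circ\to\Psi$ uniformly on $D_0\times P_0\times[-3,3]$. Derivatives of convex functions of one variable converge wherever the limit is differentiable. So $S_K<0$ for $\psi^\circ$ when $\epsilon$ is small.

**Step 6: Scaling.** Put $\psi(x,b,\tau)=\psi^\circ(x/\lambda,b/\lambda',\tau)$, and stretch the placement by the same factors. This changes neither $\|d\|$ nor any $\langle w_k,d_k\rangle$.

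For large $\lambda'$ there is $\epsilon'>0$ with $\epsilon'I\preceq\nabla_{yy}^2\psi\preceq I$. The other Hessian blocks have norm at most a constant times $1/\lambda$. The function $f$ defined by (3) is then $\mu$-strongly convex-strongly concave. As $\lambda\to\infty$, its Hessian becomes uniformly close to block-diagonal matrices of norm at most $\max\{\mu,L-(L-\mu)\epsilon'\}<L$. Hence $f\in\mathcal F$ for large $\lambda$. ∎

For later use, note that when $\lambda'$ and then $\lambda$ are large, (15) gives
$$\psi=\psi_1(x)+\psi_2(y)+\psi_3(x,y),\tag{16}$$
where $\psi_1,\psi_2$ are regular and $\psi_3$ is supported in $\{\|x\|\le9\lambda,\ \|y\|\le9\lambda'\}$.

### D. Proof of Theorem 4: (i) implies (ii)

Use the method of Section III-C for the game of Lemma 2. Since $\rho(1-\rho)\ge1/(3\kappa+6)$, we have $0<\eta\le\rho$.

**The bound holds for $\theta\in\mathcal K$.** The function $f+\frac L2\|z\|^2$ is convex with $2L$-Lipschitz gradient. Cocoercivity between $[O,0]$ and $[O,\pm1]$ gives
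$$\|\nabla_x\psi[O,\pm1]-\nabla_x\psi[O,0]\|^2\le\frac{2L}{L-\mu}\big\langle\nabla_y\psi[O,\pm1]-\nabla_y\psi[O,0],\pm d\big\rangle\le\frac{2L}{L-\mu}\sigma .$$
Thus $\sum_{k\ge0}\|w_k\|^2\le(2K-3)\sigma$. By (6) and Theorem 3(a), $\|B\zeta\|^2-\|\Xi\|^2\ge S_3\ge0$. Since $B\zeta$ is an orthogonal projection of $\xi$,
$$\|o\|\le\|\Xi\|\le\|B\zeta\|\le\|\xi\|\le\|u\| .$$

Normalize $z^*=0$ and $\|z_0\|=1$, and write $F_i=F(z_i)$. The inequalities $\|F_1-F_0\|\le\frac12\|F_0\|$ and $\langle F_1,z_1\rangle\ge\mu\|z_1\|^2$ are equivalent to
$$\big\|F_0-\tfrac43F_1\big\|\le\tfrac23\|F_1\|,\qquad\big\|z_1-\tfrac1{2\mu}F_1\big\|\le\tfrac1{2\mu}\|F_1\| .$$
Since $z_0=z_1+F_0/(2L)$, they imply
$$\Big\|z_0-\Big(\frac1{2\mu}+\frac2{3L}\Big)F_1\Big\|\le\Big(\frac1{2\mu}+\frac1{3L}\Big)\|F_1\| .$$
Equivalently, $\langle z_0-u,\ z_0-u/(3\kappa+3)\rangle\le0$.

With $e=u-z_0$ and $t=\langle e,z_0\rangle$, this reads $\|e\|^2\le(1/\rho-2)t$. Hence $t\ge0$, and
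$$\|u\|^2\le1+t/\rho,\qquad\|z_0-\eta u\|^2\le(1-\eta)^2-\eta t(2-\eta/\rho)\le(1-\eta)^2-\eta t .$$
By concavity of the square root,
$$\|z_N\|\le\Big(1-\eta-\frac{\eta t}2\Big)+\eta\rho\Big(1+\frac t{2\rho}\Big)=\beta .$$

**The bound fails for $\theta\notin\mathcal K$.** Take the example (16) with $S_{2K}<0$, in dimensions $n,m\ge M$ that depend only on the graph and its clauses. Let $\xi=B\zeta$ and $\Xi$ be its lists. Their parts satisfy $\|\xi_x\|\ge\lambda$ and $\|\xi_y\|\ge\lambda'$.

The differences $\|\Xi_x\|^2-\|\xi_x\|^2$ and $\|\Xi_y\|^2-\|\xi_y\|^2$ stay bounded as the scales grow. By (6), their sum is at least the fixed number $-S_{2K}>0$. For bounded $\Delta$, we have $R(\sqrt{R^2+\Delta}-R)-\Delta/2\to0$ as $R\to\infty$. So at large scales
$$\|\Xi_x\|\|\xi_x\|+\|\Xi_y\|\|\xi_y\|>\|\xi\|^2,\tag{17}$$
and each part of $\Xi$ has at most twice the norm of the corresponding part of $\xi$.

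Choose $z_0$ with $\|x_0\|=\|\xi_x\|$ and $\|y_0\|=\|\xi_y\|$. We prescribe the objective near each query and then join the pieces.

*Near the origin,* take $f=\phi_x(x)-\phi_y(y)$, where
$$\phi_x(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\Big(\|x\|-\frac L{L+\mu}\|x_0\|\Big)_+^2$$
and $\phi_y$ is defined likewise. Then $z^*=0$, $z_1=\frac L{L+\mu}z_0$ and $u=z_0$. In particular, $\bar z_l=(1+110l)z_0$.

*Near $\bar z_1$,* take the translate of (16).

*Near the other points $\bar z_l$,* take separable quadratics. A scattering step can send $v$ to any $v'$ of the same norm: use the Hessian $(I+Q)/2$ for $\psi$ in that block, where $Q$ is symmetric and orthogonal with $Qv=v'$.

A mixer can then send one player's list $v$ to any list $v'$ of the same norm. To see this, choose lists $\tilde v$ and $\tilde v'$, each with mutually orthogonal entries, whose entries have the same norms as those of $v$ and $v'$. All entries of $\mathsf H\tilde v$ and $\mathsf H\tilde v'$ have norm $\|v\|/\sqrt M$. The five stages are
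$$v\to\tilde v\to\mathsf H\tilde v\to\mathsf H\tilde v'\to\tilde v'\to v' .$$
Let the first mixer produce $\xi$, and let the second produce a list whose first entries are
$$o=\Big(\frac{\|\Xi_x\|}{\|\xi_x\|}x_0,\ \frac{\|\Xi_y\|}{\|\xi_y\|}y_0\Big).$$

*Joining the pieces.* Omit $\psi_3$ for the moment. In the $x$-block we have prescribed regular functions on balls of radius $R=10\|x_0\|$, whose centers are at least $11R$ apart. Add an affine function to each, so that it agrees to first order with $\|x\|^2/4$ at its center. This changes no gradient difference within a ball, and it changes nothing on the ball at the origin.

On each ball, values and gradients now differ from those of $\|x\|^2/4$ by at most $R^2/4$ and $R/2$. Two points in different balls are at a distance $\ell\ge9R$. For them, the inequality of Lemma 1 has slack at least
$$\frac{\ell^2}4-\frac{R^2}2-\frac{R\ell}2-\frac12\Big(\frac\ell2+R\Big)^2=\frac{\ell^2}8-R\ell-R^2\ge0 .$$
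So the pieces extend to one regular function of $x$. Do the same in $y$, and add $\psi_3(z-\bar z_1)$ to the sum.

Near the support of this last term, the result is a translate of (16) plus an affine function. Elsewhere it is a sum of two regular functions. Assumption 1 is a local condition, so the corresponding $f$ lies in $\mathcal F$.

On this $f$ the method runs as prescribed, and $z_N=(1-\eta)z_0+\eta\rho\,o$. By (17), $\langle o,z_0\rangle>\|z_0\|^2$. Hence $\langle z_N,z_0\rangle>\beta\|z_0\|^2$, which violates (2). ∎

### E. Proof of Theorem 4: (ii) implies (i)

Let $f_\circ=\frac{\mu+L}4(\|x\|^2-\|y\|^2)$. For $0<\epsilon<(L-\mu)/2$, say that a Hessian has *margin* $\epsilon$ if it satisfies the bounds of Assumption 1 with $\mu+\epsilon$ and $L-\epsilon$.

Suppose that a polynomial $\tilde f$ has zero value and gradient at 0, and has margin $\epsilon$ on the ball of radius $2^kR$. Put $\chi(z)=\chi_0\big(k^{-1}\log_2(\|z\|/R)\big)$, where $\chi_0$ is a fixed smooth cutoff equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Then $\|z\|\|\nabla\chi\|$ and $\|z\|^2\|\nabla^2\chi\|$ are at most an absolute constant times $1/k$.

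On that ball, $|\tilde f-f_\circ|\le L\|z\|^2$ and $\|\nabla(\tilde f-f_\circ)\|\le2L\|z\|$. So the Hessian of $f_\circ+\chi(\tilde f-f_\circ)$ is within $C_0L/k$ of a matrix with margin $\epsilon$, for an absolute integer $C_0$. If $k\ge C_0L/\epsilon$, this function lies in $\mathcal F$ and equals $\tilde f$ on the ball of radius $R$.

Enumerate all dimensions, all rational $\epsilon,R,z_0$, and all such rational polynomials $\tilde f$ with $k=\lceil C_0L/\epsilon\rceil$. The margin condition is decidable [19]. For each choice, consider the set of $\theta$ for which the iterates on $\tilde f$ stay in the open ball of radius $R$ and $\|z_N\|>\beta\|z_0\|$. This set is open and semialgebraic, and (2) fails on it. By [19], we can list all rational open boxes that it contains.

These boxes cover every $\theta$ at which (2) fails. Indeed, translate a counterexample so that $z^*=0$, and choose $R$ larger than the norms of its iterates. Mix it with a small multiple of $f_\circ$ to obtain a margin. Mollify it, approximate it in $C^2$ on the large ball by a rational polynomial, and remove the affine part at 0. Finally, move $z_0$ to a nearby rational point. The iterates change continuously under these operations, so the strict violation persists. Hence the region is effectively closed. ∎
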